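\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\GPE{\mathcal{GPE}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spect}{spect}

\begin{document}

\title[The norm of structured realizations]
{The norm of structured realizations of even generalized positive
and odd rational functions.\\ Sharp bounds and the role of minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz showed that a proper even generalized positive
rational function has a realization, with a block triangular state
matrix, which displays both its symmetry and its positivity. We determine
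by how much this form can increase the least spectral norm of the
realization matrix. For minimal realizations of complex $p\times p$
functions of degree $2n$, the worst ratio is (i) asymptotic to $2n/\log n$
if $p\geq2$ and (ii) at most $4$ if $p=1$. When the leading block must have
its spectrum in the closed right half plane, we find the worst ratio exactly
for $p\geq2$, where it is asymptotic to $4n/\log n$, and show that for $p=1$
it is asymptotic to $\frac4\pi n/\log n$. Without this spectral requirement,
and for fixed $p\geq2$, allowing $2k$ redundant states makes the worst ratio
of exact order $1+n/(k+\log n)$. For odd functions the structured form
costs nothing.
\end{abstract}

\maketitle

\section{Introduction}

A recurring theme of System Theory, going back to the Positive Real Lemma,
is that a property of a rational function can be made visible in a suitable
state space realization. This work is about the price of doing so for two
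classes of functions, (i) even generalized positive and (ii) odd.

Let $\C_+$ and $\C_-$ denote the open right and left half planes and
$\|\cdot\|$ the spectral norm. All matrices are complex. For a rational
function $F$ put
\[
F^{\#}(s):=F(-\bar s)^* .
\]
If $F$ is proper, i.e.\ analytic at infinity, it has realizations
\[
F(s)=C(sI-A)^{-1}B+D,\qquad
L:=\begin{pmatrix}A&B\\ C&D\end{pmatrix}.
\]
The least size of $A$ is the McMillan degree, $\deg F$.

A proper $p\times p$-valued rational function $\Psi$ is \emph{even
generalized positive}, $\Psi\in\GPE$, if $\Psi(i\omega)$ is positive
semidefinite for almost all real $\omega$. In this case $\Psi=\Psi^\#$ and
the degree is even, say $2n$. It is \emph{odd} if $\Psi=-\Psi^\#$.
By the main result of Alpay and Lewkowicz \cite[Theorem 1.1 A]{AL},
$\Psi\in\GPE$ if and only if it has a realization matrix of the form
\begin{equation}\label{form}
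L=\left(\begin{array}{cc|c}
\hat A&\hat B\hat B^*&\hat B\hat D^*\\
0&-\hat A^*&-\hat C^*\\ \hline
\hat C&\hat D\hat B^*&\hat D\hat D^*
\end{array}\right),\qquad \hat D\in\C^{p\times p}.
\end{equation}
Here $\hat A$ may be of any size $n+k$ with $k\geq0$, the realization
being minimal when $k=0$. One may further require that
\begin{equation}\label{right}
\spect(\hat A)\subset\overline{\C_+}.
\end{equation}

In \cite{AL}, as in the more recent \cite{AL2}, the array $L$ is treated as
a matrix in its own right. It is then natural to ask whether this theorem
can be strengthened so as to control the size of $L$. Namely, if
$\Psi\in\GPE$ has some realization of norm one, does it have a realization
\eqref{form} of comparable norm? To make this precise, let
\begin{align*}
\rho(\Psi)&:=\min\{\|L\|:\ L\text{ realizes }\Psi\},\\
\rho_k(\Psi)&:=\min\{\|L\|:\ L\text{ as in \eqref{form} realizes }\Psi,\
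\hat A\text{ is of size }n+k\},
\end{align*}
and let $\rho_k^+(\Psi)$ be the second minimum under the constraint
\eqref{right}. The worst ratios are
\[
\gamma(n,p,k):=\sup\frac{\rho_k(\Psi)}{\rho(\Psi)},\qquad
\gamma^+(n,p,k):=\sup\frac{\rho^+_k(\Psi)}{\rho(\Psi)},
\]
where $\Psi$ runs over the $p\times p$-valued $\GPE$ functions of degree
$2n$. Clearly $1\leq\gamma\leq\gamma^+$. Our main result describes these
quantities.

\begin{theorem}\label{main}
Let $n\geq2$ and $k\geq0$. The terms $o(1)$ below tend to zero as
$n\to\infty$, uniformly in $p$ and $k$.

\smallskip
{\bf A}. Let $p\geq2$.
\begin{itemize}
\item[(i)] For every $k$, $\gamma^+(n,p,k)=r_n$, the unique root $r>1$ of
\[
\left(\frac{r+1}{r-1}\right)^{2n}=r .
\]
This root satisfies $r_n=(4+o(1))\,n/\log n$.
\item[(ii)] $\gamma(n,p,0)=(2+o(1))\,n/\log n$.
\end{itemize}

\smallskip
{\bf B}. There are absolute constants $c,C>0$ such that for $p\geq2$,
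\[
c\left(1+\frac{n}{k+\log n}\right)\leq\gamma(n,p,k)\leq
C\left(1+\frac{n}{k/p+\log n}\right).
\]

\smallskip
{\bf C}. Let $p=1$.
\begin{itemize}
\item[(i)] $\gamma(n,1,k)\leq4$.
\item[(ii)] $\gamma^+(n,1,k)=\left(\frac4\pi+o(1)\right)n/\log n$.
\end{itemize}
\end{theorem}

Thus, for minimal realizations, the theorem of \cite{AL} holds with a norm
bound independent of the degree precisely when the functions are scalar and
\eqref{right} is dropped. Redundant states do not reduce the worst ratio
under \eqref{right}, at least to leading order. Without \eqref{right} they
do, and for fixed $p\geq2$ a bounded ratio is reached if and only if their
number is at least proportional to $n$.

If one keeps $\hat A$ bounded, the loss becomes exponential.

\begin{proposition}\label{expo}
For every $n\geq 2$ there is a $2\times2$-valued $\Psi\in\GPE$ of degree $2n$,
with $\rho(\Psi)\leq3$, having the following property. If $L$ in
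\eqref{form} realizes $\Psi$, where $\hat A$ is of size $n+k$ and
$\|\hat A\|\leq R$ with $R\geq1$, then
\[
2\|L\|^{3/2}\geq 12^{-k}e^{n/(12R)} .
\]
\end{proposition}

These lower bounds do not depend on the presence of imaginary poles or
zeros, and they have no counterpart for odd functions, see Propositions
\ref{feedback} and \ref{odd}.

The paper is organized as follows. Section \ref{S2} reviews related work
and translates the problem into one about spectral factors. Part {\bf A} of
Theorem \ref{main} is proved in Section \ref{S3}. Section \ref{S4} deals
with non-minimal realizations and contains the proofs of part {\bf B} and
of Proposition \ref{expo}. Part {\bf C} is proved in Section \ref{S5}. Odd
functions are treated in Section \ref{S6}. In Section \ref{S7} static output
feedback is used to remove singularities from the imaginary axis.

\section{Background and perspective}\label{S2}

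By a \emph{factor} of $\Psi\in\GPE$ we mean a proper $p\times p$-valued
rational function $G$ with $GG^\#=\Psi$. The matrix \eqref{form} is the
cascade realization of $GG^\#$, where
\begin{equation}\label{G}
G(s)=\hat C(sI-\hat A)^{-1}\hat B+\hat D .
\end{equation}
If $\deg\Psi=2n$, a factor of degree $n$ is called \emph{minimal}. Its
cascade realization is then minimal, so its poles are poles of $\Psi$.

The algebraic theory of factors is well developed. Existence is due to
Youla \cite{Y}. Minimal factors are described through invariant subspaces
in \cite{Ran}, \cite{BGKR}, and through all-pass functions in \cite{BF1},
\cite{BF2}. Numerical aspects of minimal factorization are discussed in
\cite{BGKV}. The closest quantitative results we know are those of Boche
and Pohl \cite{BP}, on the growth with the degree of the Wiener algebra norm
of the outer factor of a scalar trigonometric polynomial, and the continuity
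estimates for matrix outer factors in \cite{ESS}. These concern one
distinguished factor, measured on the curve where the given function is
positive. Our problem involves the best among all factors of a given degree,
measured away from that curve. We are not aware of earlier estimates of
$\gamma$ or $\gamma^+$.

We use the following standard facts, see e.g.\ \cite{Ka}. The McMillan
degree is the sum, over all poles including infinity, of the highest order
with which the pole occurs in a minor. It is subadditive under products and
invariant under inversion and under M\"obius changes of the variable.

\begin{theorem}[{\cite[Theorem 2]{Y}, \cite[Theorem 1.1 A]{AL}}]\label{youla}
Every $\Psi\in\GPE$ has a minimal factor with no poles in $\C_-$.
\end{theorem}

Indeed, Youla's factor and a left inverse of it are analytic in $\C_-$.
Hence in $\C_+$ its poles have the same multiplicities as those of $\Psi$.
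On $i\R$ the singular values of $\Psi$ are the squares of those of the
factor, so there the multiplicities are halved. Zero columns may be appended
to make the factor square.

Next is the discrete time Bounded Real Lemma, see e.g.\ \cite{Ar}.

\begin{lemma}\label{BRL}
A proper rational function $F$ has a realization with $\|L\|\leq1$ if and
only if $\|F(s)\|\leq1$ for all $|s|>1$. In this case the realization can
be chosen minimal.
\end{lemma}

Since $L/r$ realizes $F(rs)/r$, it follows that
\begin{equation}\label{rho}
\rho(\Psi)\leq r\quad\Longleftrightarrow\quad
\|\Psi(s)\|\leq r\ \text{ for all }|s|>r .
\end{equation}
Division by $r>0$ preserves \eqref{form} and \eqref{right}. Thus in proving
upper bounds we may, and shall, assume that $\rho(\Psi)=1$. The structured
norms have a similar description.

\begin{lemma}\label{dict}
Let $\Psi\in\GPE$ be of degree $2n$ and let $r>0$. Then $\rho_k(\Psi)\leq r$
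if and only if $\Psi$ has a factor $G$ with $\deg G\leq n+k$ and
\begin{equation}\label{crit}
\|G(s)\|^2\leq r\quad\text{for all }|s|>r .
\end{equation}
The same holds for $\rho_k^+$, with $G$ having no poles in $\C_-$.
\end{lemma}

\begin{proof}
Put $X=\binom{\hat A}{\hat C}$ and $Y=\binom{\hat B}{\hat D}$. As noted in
\cite{AL}, interchanging the first two block rows of \eqref{form} and
changing one sign produces a Hermitian matrix, namely
$\left(\begin{smallmatrix}0&X^*\\ X&YY^*\end{smallmatrix}\right)$. By Schur
complements, $\|L\|\leq r$ if and only if
$rI\pm YY^*-XX^*/r\geq0$. The inequality with the minus sign implies the
other, and it says that $(X/r\quad Y/\sqrt r)$ is a contraction. This last
matrix realizes $G(rs)/\sqrt r$, with $G$ as in \eqref{G}. Now apply Lemma
\ref{BRL}. A realization with fewer than $n+k$ states is completed by zero
rows and columns, which respects \eqref{right}.
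\end{proof}

The asymptotic constants will be read off from the following elementary
relation. For fixed $c,c'>0$ and $r=c'n/\log n$,
\begin{equation}\label{asym}
\frac{cn}{r}+O\left(1+\frac n{r^2}\right)-\log r
=\left(\frac c{c'}-1+o(1)\right)\log n .
\end{equation}
For instance, it gives $r_n=(4+o(1))n/\log n$.

We end this section with two technical facts. The first is the well known
reflection of a pole, see e.g.\ \cite{BF1}.

\begin{observation}\label{flip}
Given a minimal factor of $\Psi$ and one of its poles $\lambda$, there is a
minimal factor with the same list of poles, except that one copy of
$\lambda$ is replaced by $-\bar\lambda$.
\end{observation}

\begin{proof}
Triangularizing the state matrix of a minimal realization, write
\[
G(s)=D+C_1(sI-A_1)^{-1}B_1+\big(y+C_1(sI-A_1)^{-1}x\big)\frac{b^*}{s-\lambda},
\]
where $A_1$ is of size $n-1$ and $\|b\|=1$. The function
$U(s)=I-\frac{2\re\lambda}{s+\bar\lambda}bb^*$ satisfies $UU^\#=I$. The
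product $GU$ has the same form as $G$, with $\lambda,x,y$ replaced by
$-\bar\lambda$, $x-2(\re\lambda)B_1b$, $y-2(\re\lambda)Db$.
\end{proof}

For a proper scalar rational function $g$ and $\varepsilon>0$ let
\begin{equation}\label{rankone}
\Psi_{g,\varepsilon}:=\diag\left\{
\begin{pmatrix}gg^\#&\varepsilon g\\ \varepsilon g^\#&\varepsilon^2\end{pmatrix},
\ I_{p-2}\right\}.
\end{equation}
The first block equals $\binom g\varepsilon\binom g\varepsilon^\#$, so this is
a $\GPE$ function of degree at most $2\deg g$.

\begin{observation}\label{rows}
{\rm (i)} The first two rows of any factor of $\Psi_{g,\varepsilon}$ are
$gu$ and $\varepsilon u$, where $uu^\#=1$.

{\rm (ii)} A rational row $u$ with $uu^\#=1$ is analytic and of norm one on
$i\R\cup\{\infty\}$. If it has no poles in $\C_-$, then $\|u(t)\|\geq1$ at
every $t>0$ which is not a pole.
\end{observation}

\begin{proof}
(i) Call the rows $x$ and $\varepsilon u$. Then $uu^\#=1$, $xu^\#=g$ and
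$xx^\#=gg^\#$. Hence $(x-gu)(x-gu)^\#=0$. On $i\R$ this expression is
$\|x-gu\|^2$.

(ii) On $i\R$ one has $uu^\#=\|u\|^2$. If there are no poles in $\C_-$, the
maximum principle gives $\|u(-t)\|\leq1$, while $u(t)u(-t)^*=1$.
\end{proof}

\section{Proof of Theorem \ref{main} {\bf A}}\label{S3}

Both upper bounds come from the following inequality. Its proof is a
variant of Bernstein's classical majorization argument for polynomials.

\begin{lemma}\label{bern}
Let $\Psi\in\GPE$ with $\rho(\Psi)\leq1$, and let $G$ be a minimal factor
with poles $\lambda_1,\ldots,\lambda_n$. Then
\begin{align}
\|G(s)\|&\leq\left(\frac{|s|+1}{|s|-1}\right)^n, &&|s|>1,\label{b1}\\
\log\|G(s)\|&\leq\frac{n+\big|\sum_j\re\lambda_j\big|}{|s|}+\frac{2n}{|s|^2},
&&|s|\geq2.\label{b2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{rho}, $\|\Psi(s)\|\leq1$ for $|s|\geq1$, so $|\lambda_j|<1$. Write
$\lambda_j=a_j+ib_j$ and $c_j=\sqrt{1-b_j^2}$. Let $d(s)=\prod(s-\lambda_j)$.
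Then $N:=dG$ is a matrix polynomial of degree at most $n$, and
$NN^\#=dd^\#\Psi$. For real $\omega$ with $|\omega|\geq1$ this gives
\[
\|N(i\omega)\|^2\leq|d(i\omega)|^2=\prod_j(\omega^2-2b_j\omega+|\lambda_j|^2).
\]
The function $NN^\#/\prod_j(1-\bar\lambda_js)(1+\lambda_js)$ is analytic in
the closed unit disk, and on the unit circle it has the same norm as $\Psi$.
Hence for $|\omega|\leq1$,
\[
\|N(i\omega)\|^2\leq\prod_j(|\lambda_j|^2\omega^2-2b_j\omega+1).
\]
Consequently, for all real $\omega$,
\[
\|N(i\omega)\|^2\leq\prod_j(\omega^2-2b_j\omega+1)=\prod_j|i\omega-ib_j\pm c_j|^2 .
\]
Applying the maximum principle to $N(s)/\prod_j(s-ib_j\pm c_j)$ in the half
plane $\pm\re s\geq0$, we obtain
\[
\|G(s)\|\leq\prod_j\left|\frac{s-ib_j\pm c_j}{s-ib_j-a_j}\right|,
\qquad \pm\re s\geq0,\quad |s|>1 .
\]
As $|-ib_j\pm c_j|=1$, this implies \eqref{b1}. Next, recall that
$|\log(1+w)-w|\leq|w|^2$ for $|w|\leq\frac12$. Thus for $|s|\geq2$ the
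logarithm of the product is at most
$\re\big(s^{-1}\sum_j(a_j\pm c_j)\big)+2n/|s|^2$, which gives \eqref{b2}.
\end{proof}

In both examples below $0<a<1$ and
\[
\beta(s):=\frac{s+a}{s-a},\qquad\text{so that}\qquad
\beta^\#(s)=\beta(-s)=\beta(s)^{-1}.
\]

\medskip
{\bf Item (i), upper bound.}
By \eqref{b1}, the factor in Theorem \ref{youla} satisfies \eqref{crit} with
$r=r_n$. Hence for all $p\geq1$ and $k\geq0$,
\begin{equation}\label{all}
\gamma(n,p,k)\leq\gamma^+(n,p,k)\leq r_n .
\end{equation}

\medskip
{\bf Item (i), lower bound.}
Take $\Psi=\Psi_{g,\varepsilon}$ in \eqref{rankone} with $g=\beta^n$. It has
poles of order $n$ at $a$ and at $-a$, so its degree is $2n$. Since
$gg^\#=1$, \eqref{rho} shows that $\rho(\Psi)\leq1+O(\varepsilon)$ for fixed
$a$ and $n$. By Observation \ref{rows}, a factor with no poles in $\C_-$
satisfies $\|G(t)\|\geq\beta(t)^n$ for $t>1$, whatever its degree.
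Write $\gamma^+=\gamma^+(n,p,k)$. Lemma \ref{dict} now gives
$\beta(r)^{2n}\leq r$ for $r=(1+O(\varepsilon))\gamma^+$. Letting
$\varepsilon\to0$,
\[
\left(\frac{\gamma^++a}{\gamma^+-a}\right)^{2n}\leq\gamma^+ .
\]
Letting $a\to1$ yields $\gamma^+\geq r_n$.

\medskip
{\bf Item (ii), upper bound.}
Start from the factor in Theorem \ref{youla} and reflect its poles one at a
time, using Observation \ref{flip}. The sum $\sum\re\lambda_j$ passes from
a non-negative number to its negative, in steps of length less than $2$.
Thus some minimal factor has $|\sum\re\lambda_j|\leq1$. By \eqref{b2} it
satisfies
\[
\log\|G(s)\|^2\leq\frac{2(n+1)}r+\frac{4n}{r^2},\qquad |s|\geq r\geq2 .
\]
By \eqref{asym}, for each $c'>2$ and all large $n$ it satisfies
\eqref{crit} with $r=c'n/\log n$.

\medskip
{\bf Item (ii), lower bound.}
The previous example is of no use here, as it has the small minimal factor
with first column $(1,\varepsilon\beta^{-n})^T$. We need a function for which
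reducing the growth of a factor in one half plane leaves its growth in the
other intact.

Let $m=\lfloor n/2\rfloor$, $0<\varepsilon<1$ and
$\delta=\sqrt{1-\varepsilon^2}$. Consider
\[
\Psi=\begin{pmatrix}
1+\frac\varepsilon2(\beta^n+\beta^{-n})&
\frac{\varepsilon(1+\varepsilon)}2(\beta^m+\beta^{m-n})\\[3pt]
\frac{\varepsilon(1+\varepsilon)}2(\beta^{-m}+\beta^{n-m})&
\varepsilon^2(1+\varepsilon)\end{pmatrix}
\]
together with the $n+1$ functions
\begin{align*}
G_j&=\frac1{\sqrt2}\begin{pmatrix}
\delta\beta^m&\varepsilon\beta^j+\beta^{j-n}\\
\varepsilon\delta&\varepsilon(1+\varepsilon)\beta^{j-m}\end{pmatrix},
&&m\leq j\leq n,\\
G_j&=\frac1{\sqrt2}\begin{pmatrix}
\delta\beta^{m-n}&\beta^j+\varepsilon\beta^{j-n}\\
\varepsilon\delta&\varepsilon(1+\varepsilon)\beta^{j-m}\end{pmatrix},
&&0\leq j<m .
\end{align*}
For $p>2$ append a diagonal block $I_{p-2}$ to each of them. Direct
multiplication gives
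\[
G_jG_j^\#=\Psi,\qquad
\det G_j=\pm\tfrac12\varepsilon\delta\,(\beta^j-\beta^{j-n}).
\]
All minors of $G_j$ have poles of order at most $j$ at $a$ and at most $n-j$
at $-a$. Hence $\deg G_j\leq n$. The upper left entry of $\Psi$ has degree
$2n$. Thus $\Psi\in\GPE$ has degree $2n$ and the $G_j$ are minimal factors.
As before, $\rho(\Psi)\leq1+O(\varepsilon)$.

We claim that every minimal factor $G$ is one of the $G_j$, up to a constant
unitary matrix on the right. The poles of $G$ are $a$ and $-a$, with
multiplicities $j$ and $n-j$ for some $0\leq j\leq n$. On
$i\R\cup\{\infty\}$ we have $|\det G|=|\det G_j|$. So $\det G$ vanishes at
the $n$ points where $\beta^n=1$, which lie on $i\R\cup\{\infty\}$ and
include $\infty$. After multiplication by $(s-a)^j(s+a)^{n-j}$, both
determinants become nonzero polynomials of degree at most $n-1$ with $n-1$
common zeros. They are therefore proportional.

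The inverse $G^{-1}$ has degree $n$ and has a pole at each of these $n$
points, so it has no other poles. In particular, it is analytic at $a$, where
its determinant vanishes to order exactly $j$.

Let $e_1,\ldots,e_p$ be the standard basis and $w(s)=(s-a)^n\Psi(s)e_1$.
The matrix $W=(w,e_2,\ldots,e_p)$ is analytic and invertible at $a$. Since
$G^\#$ has a pole of order at most $n-j$ at $a$, the column
$G^{-1}w=(s-a)^nG^\#e_1$ vanishes there to order at least $j$. Thus
\[
G^{-1}W=Z\,\diag\{(s-a)^j,\ I_{p-1}\}
\]
with $Z$ analytic at $a$. Comparing determinants shows that $Z(a)$ is
invertible. The same reasoning applies to $G_j$, with a matrix $Z_j$. Hence
\[
U:=G^{-1}G_j=ZZ_j^{-1}
\]
is analytic and invertible at $a$. As $UU^\#=I$, it is also analytic at $-a$
and on $i\R\cup\{\infty\}$. It can have no other poles, so it is a constant
unitary matrix, as claimed.

Looking at the upper left entry of $G_j$, we conclude that every minimal
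factor satisfies
\[
\max\{\|G(t)\|^2,\ \|G(-t)\|^2\}\geq\tfrac12\delta^2\beta(t)^{2m},\qquad t>1 .
\]
Apply Lemma \ref{dict} as in item (i), and let $\varepsilon\to0$ and then
$a\to1$. For $\gamma=\gamma(n,p,0)$ we obtain
\[
2\gamma\geq\left(\frac{\gamma+1}{\gamma-1}\right)^{2m}\geq e^{4m/\gamma}.
\]
By \eqref{asym}, $\gamma\geq(2-o(1))n/\log n$, and part {\bf A} is proved.
\qed

\section{Non-minimal realizations}\label{S4}

We begin with the lower bound. It uses the poles of the classical
Butterworth filter. Let
\begin{equation}\label{butter}
\zeta_j=\exp\frac{i\pi(2j-n-1)}{2n}\quad(1\leq j\leq n),\qquad
g(s)=\prod_{j=1}^n\left(1+\frac{\zeta_j}s\right).
\end{equation}
The $\zeta_j$ lie in $\C_+$ and form a set closed under conjugation. Their
squares are the $n$-th roots of $(-1)^{n+1}$. Hence
\begin{equation}\label{butter2}
gg^\#=1+\left(\frac{-1}{s^2}\right)^n,\qquad
\sum_j\re\zeta_j=\frac1{\sin\frac\pi{2n}}\geq\frac{2n}\pi .
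\end{equation}
Since $\log(1+x)\geq x\log2$ on $[0,1]$, it follows that
$|g(t)|\geq e^{n/(3t)}$ for $t\geq1$.

\begin{lemma}\label{low}
Let $\Psi=\Psi_{g,\varepsilon}$ with $g$ as in \eqref{butter}. Then
$\deg\Psi=2n$, and $1\leq\rho(\Psi)\leq3$ for small $\varepsilon$. Every
factor $G$ of degree at most $n+k$ satisfies
\[
\sup_{|s|>r}\|G(s)\|\geq12^{-k}e^{n/(6r)}\qquad\text{for all }r\geq1 .
\]
\end{lemma}

\begin{proof}
The statements about $\Psi$ follow from \eqref{butter2} and \eqref{rho}.
Denote the supremum by $M$ and assume that it is finite. Let $gu$ and
$\varepsilon u$ be the first two rows of $G$, as in Observation \ref{rows}.
Since $\|u(0)\|=1$, the row $gu$ has a pole of order $n$ at the origin. Hence
the orders of the poles of $u$ add up to at most $k$. These poles lie in
$0<|s|\leq r$. In the variable $z=1/s$ we can therefore write
\[
u(s)u(\infty)^*=\frac{P(z)}{\prod_l(1-\mu_lz)},\qquad |\mu_l|\leq r,
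\]
with at most $k$ terms in the product, $\deg P\leq k$ and $P(0)=1$.

For $r<t\leq2r$ we have $\|u(t)\|\leq M/|g(t)|\leq Me^{-n/(6r)}$. Thus
$|P|\leq2^kMe^{-n/(6r)}$ on the interval $[\frac1{2r},\frac1r]$. When this
interval is mapped affinely onto $[-1,1]$, the origin goes to $-3$.
Chebyshev's inequality for the growth of a polynomial outside an interval
now gives $1=P(0)\leq6^k\cdot2^kMe^{-n/(6r)}$.
\end{proof}

{\bf Proof of Proposition \ref{expo}.}
Take $\Psi$ from Lemma \ref{low}. In \eqref{form} one has $\|L\|\geq1$,
$\|\hat C\|\leq\|L\|$ and $\|\hat B\|,\|\hat D\|\leq\|L\|^{1/2}$. Hence
$\|G(s)\|\leq2\|L\|^{3/2}$ for $|s|>2R$. Now use the lemma with $r=2R$.
\qed

\medskip
{\bf Proof of Theorem \ref{main} B, lower bound.}
For the same $\Psi$ and $r=\rho_k(\Psi)$, Lemmas \ref{dict} and \ref{low}
give $\sqrt r\geq12^{-k}e^{n/(6r)}$. Hence $r(15k+3\log r)\geq n$. Whether or
not $r\leq n$, it follows that $r\geq n/(15k+3\log n)$. It remains to recall
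that $\gamma(n,p,k)\geq\max\{1,r/3\}$.
\qed

\medskip
For the upper bound we multiply a minimal factor by a function which is
unitary on $i\R$ and cancels its growth near infinity. We first find an
analytic multiplier and then replace it by a rational one.

In the next two lemmas the variable is $\theta$, the real line takes the
place of $i\R$, and accordingly $F^\#(\theta)=F(\bar\theta)^*$. All matrix
functions are $p\times p$-valued, $m\geq1$ is an integer, and $C,C_1,\ldots$
are absolute constants.

\begin{lemma}\label{local}
Let $G_0$ be analytic on $|\theta|\leq1$, with $\|G_0\|\leq e^m$ and
$\|G_0G_0^\#\|\leq1$ there. Then there is a function $U$, analytic in
$|\theta|<1$, such that
\[
UU^\#=I,\qquad\|U\|\leq e^{2m},\qquad\|G_0U\|\leq2 .
\]
\end{lemma}

\begin{proof}
On the boundary of the upper half disk define $W=I$ on the diameter and
\[
W=G_0^\#(G_0^\#)^*+e^{-2m}I\qquad\text{on the arc.}
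\]
Then $e^{-2m}I\leq W\leq2e^{2m}I$. By the Wiener--Masani theorem \cite{WM},
a bounded and uniformly positive definite weight on the circle equals $UU^*$
almost everywhere, with $U$ and $U^{-1}$ bounded and analytic in the disk. A
conformal map transfers this to the half disk and to our $W$.

On the diameter $U$ is unitary and $\|G_0\|^2=\|G_0G_0^\#\|\leq1$. On the arc,
\[
G_0WG_0^*=(G_0G_0^\#)(G_0G_0^\#)^*+e^{-2m}G_0G_0^*\leq2I,\qquad
G_0^\#(G_0^\#)^*\leq W .
\]
By the maximum principle, throughout the upper half disk,
\[
\|G_0U\|\leq\sqrt2,\quad\|U^{-1}G_0^\#\|\leq1,\quad
\|U\|\leq\sqrt2\,e^m,\quad\|U^{-1}\|\leq e^m .
\]
In the lower half disk put $U(\theta)=\big(U(\bar\theta)^*\big)^{-1}$. The two
pieces are bounded and their boundary values agree almost everywhere on the
diameter. By Morera's theorem they form one analytic function, and
$UU^\#=I$. In the lower half disk
$(G_0U)(\theta)^*=(U^{-1}G_0^\#)(\bar\theta)$, so the required bounds hold
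there too.
\end{proof}

\begin{lemma}\label{rational}
Let $U$ be analytic in $|\theta|<1$, with $UU^\#=I$ and $\|U\|\leq e^{2m}$.
There is a rational function $\hat U$ of $w=e^{i\theta}$, unitary on
$|w|=1$ and of degree at most $C_1pm$, such that
$\|U^{-1}\hat U\|\leq4$ for $|\theta|\leq10^{-4}$.
\end{lemma}

\begin{proof}
We first construct a trigonometric polynomial $T$ which is nearly unitary on
the whole real line and exponentially close to $U$ near the origin.

The two constants theorem, applied in each half disk, gives
$\|U(\theta)\|\leq e^{Cm|\im\theta|}$ for $|\theta|\leq\frac34$. Cauchy's
estimate on disks of radius $\frac1{4m}$ then gives $\|U'\|\leq Cm$ on
$[-\frac12,\frac12]$. By running back along the same path, extend the
restriction of $U$ to this interval to a $2\pi$-periodic unitary-valued
function $\tilde U$ with Lipschitz constant $Cm$.

Let $\ell=C_2m$, with the integer $C_2$ to be chosen, and let $M=600\ell$. Put
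\[
K(t)=\frac{\cos2Mt-\cos3Mt}{2M\sin^2(t/2)}\cdot\cos^{2M}\frac t2,\qquad
T(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\tilde U(t)K(\theta-t)\,dt .
\]
The first factor of $K$ is the de la Vall\'ee Poussin kernel
$3F_{3M}-2F_{2M}$, where $F_N(t)=\sum_{|l|<N}(1-|l|/N)e^{ilt}\geq0$. Its
Fourier coefficients lie in $[0,1]$, equal $1$ for $|l|\leq2M$ and vanish for
$|l|\geq3M$. The second factor has degree $M$ and equals $1$ at $t=0$.
Hence $K$ has degree at most $4M$, the mean of $|K|$ is at most $5$, and
convolution with $K$ reproduces trigonometric polynomials of degree $M$.
Jackson's theorem, applied to $y^*\tilde Ux$ for unit vectors $x,y$, shows
that for large $C_2$
\begin{equation}\label{global}
\|T-\tilde U\|\leq Cm/M\leq\tfrac12\qquad\text{on }\R .
\end{equation}

As a function of $w$, $U$ is analytic on $|w-1|\leq\frac12$. Let $P$ be its
Taylor polynomial of degree $\ell$ at $w=1$. By Cauchy's estimates,
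\[
\|U-P\|\leq e^{2m}2^{-\ell}\ \text{ for }|w-1|\leq\tfrac14,\qquad
\|\tilde U-P\|\leq3e^{2m}4^\ell\ \text{ for }|w|=1 .
\]
Since $|\cos\frac{x+iy}2|^2=\frac12(\cos x+\cosh y)$, we always have
$|K(x+iy)|\leq6Me^{4M|y|}$. When $\cos x\leq\cos\frac18$, this bound improves
by the factor $\cos^{2M}\frac1{16}\leq e^{-M/256}\leq8^{-\ell}$. Now $T-P$ is
the convolution of $\tilde U-P$ with $K$. Splitting the integral at
$|t|=\frac14$, we find for $|\theta|\leq10^{-4}$ that
\[
\|T(\theta)-P(\theta)\|\leq6Me^{4M|\theta|+2m}\big(2^{-\ell}+3\cdot4^\ell8^{-\ell}\big),
\]
and so $\|T-U\|\leq25Me^{2m-\ell/3}$ there. Put $E=U^{-1}T=U^\#T$. For large
$C_2$, independently of $m$,
\begin{equation}\label{near}
\|E-I\|\leq25Me^{4m-\ell/3}\leq\tfrac12,\qquad|\theta|\leq10^{-4}.
\end{equation}

It remains to make $T$ exactly unitary. By \eqref{global}, its singular
values on $|w|=1$ lie in $[\frac12,\frac32]$. The matrix Fej\'er--Riesz
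theorem \cite{Ro} gives $T^\#T=V^\#V$, where $V$ is a polynomial in $w$ of
degree at most $8M$, invertible for $|w|\leq1$. By the maximum principle,
$\|V^{\pm1}\|\leq2$ for $|w|\leq1$. Define
\[
\hat U:=TV^{-1}=(T^\#)^{-1}V^\# .
\]
It is unitary on the circle and its McMillan degree is at most $16Mp$.
For $\im\theta\geq0$ use $U^{-1}\hat U=EV^{-1}$, and for $\im\theta\leq0$ use
$U^{-1}\hat U=(E^\#)^{-1}V^\#$. By \eqref{near}, in both cases the norm is at
most $4$ when $|\theta|\leq10^{-4}$.
\end{proof}

{\bf Proof of Theorem \ref{main} B, upper bound.}
Let $\rho(\Psi)=1$ and let $G_0$ be a minimal factor. Assume first that
$k\geq C_1p$, and put $m=\lfloor k/(C_1p)\rfloor$ and $R=\max\{2,4n/m\}$. By
\eqref{b1}, $\|G_0(s)\|\leq e^{4n/|s|}\leq e^m$ for $|s|\geq R$. Substitute
\[
s=R\,\frac{1+w}{1-w}=iR\cot\frac\theta2 .
\]
Then $s\mapsto-\bar s$ corresponds to $\theta\mapsto\bar\theta$. The disk
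$|\theta|\leq1$ is mapped into $|s|\geq R$, and the image of
$|\theta|\leq10^{-4}$ contains $|s|\geq C_3R$.

By Lemmas \ref{local} and \ref{rational}, $G=G_0\hat U$ is a factor of $\Psi$
of degree at most $n+k$, and $\|G(s)\|\leq8$ for $|s|\geq C_3R$. Lemma
\ref{dict} gives
\[
\gamma(n,p,k)\leq\max\{64,\ C_3R\}\leq C(1+np/k).
\]
On the other hand, $\gamma(n,p,k)\leq Cn/\log n$ for all $k$, by \eqref{all}.
Use the first estimate when $k/p\geq\max\{C_1,\log n\}$ and the second
otherwise.
\qed

\medskip
For fixed $p$ the two bounds in part {\bf B} are of the same order. We do not
know whether $k/p$ can be replaced by $k$ in the upper bound.

\section{Scalar functions}\label{S5}

In the scalar case one can choose freely between each pole or zero and its
mirror image, and these choices can be balanced against each other. The tool
is the following lemma, which is an instance of the method of Beck and Fiala
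\cite{BeF}.

\begin{lemma}\label{signs}
Let $v_1,\ldots,v_N$ be sequences with entries $v_j(l)\in[-1,1]$. There are
signs $x_j=\pm1$ such that $|\sum_jx_jv_j(l)|\leq2l$ for all $l\geq1$.
\end{lemma}

\begin{proof}
Start from $x=0\in[-1,1]^N$. Suppose that exactly $f\geq1$ coordinates differ
from $\pm1$. Move these along a line on which the sums with $l\leq f-1$ are
constant, until one more coordinate reaches $\pm1$. Repeat this until $f=0$.
The $l$-th sum is zero as long as $f>l$. Afterwards at most $l$ coordinates
change, each by at most $2$.
\end{proof}

{\bf Proof of Theorem \ref{main} C.}
Let $\rho(\Psi)=1$ and use the variable $z=1/s$. Then $|\Psi|\leq1$ in the
closed unit disk, and $F^\#(z)=\overline{F(-\bar z)}$. A minimal factor can be
written as
\[
G(z)=c\prod_{j=1}^n\frac{q_j(z)}{1-\lambda_jz},\qquad|\lambda_j|<1,
\]
where each $q_j$ is either $1-\alpha_jz$ or $z-\bar\alpha_j$, with
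$|\alpha_j|\leq1$. Replacing any of the $2n$ numbers $\lambda_j,\alpha_j$ by
its mirror image in $i\R$ gives another minimal factor. Put
\[
\Gamma(z)=c\prod_{j=1}^n\frac{1-\alpha_jz}{1-\lambda_jz},\qquad
\Phi=\Gamma\Gamma^\# .
\]
Then $|G|\leq|\Gamma|$ in the disk, with equality on the circle. Hence
$0<|\Phi|\leq1$ in the open disk. The reflections do not change $\Phi$. Let
\[
h_\alpha(z)=\log\frac{1+\bar\alpha z}{1-\alpha z}
=\sum_{l\geq1}\frac{\alpha^l-(-\bar\alpha)^l}{l}\,z^l,
\qquad\text{so that}\quad h_{-\bar\alpha}=-h_\alpha .
\]
From $|\Gamma|^2=|\Phi|\,|\Gamma/\Gamma^\#|$ we obtain
\begin{equation}\label{scalar}
\log|G(z)|^2\leq\log|\Phi(z)|+\re\sum_j\big(h_{\lambda_j}(z)-h_{\alpha_j}(z)\big),
\qquad|z|<1 .
\end{equation}

\medskip
{\bf Item (i).}
The number $\alpha^l-(-\bar\alpha)^l$ equals $2\re\alpha^l$ for odd $l$ and
$2i\im\alpha^l$ for even $l$. By Lemma \ref{signs}, the reflections can be
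chosen so that every Taylor coefficient of the sum in \eqref{scalar} has
modulus at most $4$. For $|z|\leq\frac14$ this gives
$|G(z)|^2\leq e^{4/3}<4$, which is \eqref{crit} with $r=4$.

\medskip
{\bf Item (ii), upper bound.}
Now we keep $\re\lambda_j\geq0$ and reflect only the $\alpha_j$. Let
\[
S=\sum_j\re\lambda_j,\qquad S'=\sum_j|\re\alpha_j|,\qquad
\tau=-\log\Phi(0)\geq0 .
\]
By successive reflections, $S-\sum\re\alpha_j$ passes from $S-S'$ to
$S+S'\geq0$ in steps of length at most $2$. So we can arrange that
\begin{equation}\label{first}
\Big|\sum_j(\re\lambda_j-\re\alpha_j)\Big|\leq\max\{1,\ S-S'\}.
\end{equation}

To estimate $S-S'$, consider the harmonic extension of $|\re\zeta|$ from the
unit circle to the disk,
\[
H(\zeta)=\frac2\pi+\frac4\pi\sum_{l\geq1}\frac{(-1)^{l+1}}{4l^2-1}\re\zeta^{2l}.
\]
On the vertical diameter $0\leq H\leq\frac2\pi$. The maximum principle in the
right and left half disks gives
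$|\re\zeta|\leq H(\zeta)\leq|\re\zeta|+\frac2\pi$. Therefore
\[
S-S'\leq\frac{2n}\pi+\frac4\pi\sum_{l\geq1}\frac{|m_l|}{4l^2-1},\qquad
m_l:=\re\sum_j(\lambda_j^{2l}-\alpha_j^{2l}).
\]
The coefficient of $z^{2l}$ in $\log\Phi$ is $m_l/l$. The function
$-\log\Phi$ has non-negative real part and equals $\tau$ at the origin. By
Carath\'eodory's coefficient inequality, $|m_l|\leq2l\tau$. Using this for
$l\leq n$, and $|m_l|\leq2n$ for $l>n$, we find
\begin{equation}\label{second}
S-S'\leq\frac{2n}\pi+O(1+\tau\log n).
\end{equation}

By Harnack's inequality, $\log|\Phi(z)|\leq-\tau/3$ for $|z|\leq\frac12$.
In that disk also $h_\alpha(z)=2z\re\alpha+O(|z|^2)$. Thus
\eqref{scalar}--\eqref{second} give, for $|z|\leq1/r$ and $r\geq2$,
\[
\log|G(z)|^2\leq\frac{4n}{\pi r}+O\left(1+\frac n{r^2}\right)
-\tau\left(\frac13-O\Big(\frac{\log n}r\Big)\right),
\]
with absolute implied constants. Take $r=c'n/\log n$ with $c'>\frac4\pi$. For
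large $n$ the last bracket is positive, and \eqref{crit} follows from
\eqref{asym}.

\medskip
{\bf Item (ii), lower bound.}
We return to the variable $s$ and take
\[
\Psi(s)=\frac1{2+(-1/s^2)^n},\qquad
G_0(s)=\frac1{\sqrt2\,g(-bs)},\qquad b=2^{1/(2n)},
\]
with $g$ as in \eqref{butter}. By \eqref{butter2}, $\Psi=G_0G_0^\#$. Its
degree is $2n$, and $\rho(\Psi)\leq1$ by \eqref{rho}. Let $G$ be a factor, of
any degree, with no poles in $\C_-$. As $G_0$ has no zeros in $\C_-$,
Observation \ref{rows}(ii) applies to $u=G/G_0$. Hence for $t\geq2$,
\[
\log|G(t)|^2\geq\log|G_0(t)|^2
=\frac2{bt}\sum_j\re\zeta_j+O\left(1+\frac n{t^2}\right)
=\frac{4n}{\pi t}+O\left(1+\frac n{t^2}\right).
\]
By \eqref{asym}, condition \eqref{crit} fails for $r=c'n/\log n$ when
$c'<\frac4\pi$ and $n$ is large. This completes the proof of Theorem
\ref{main}.
\qed

\section{Odd systems}\label{S6}

By \cite[Theorem 1.1 B]{AL}, every minimal realization $L$ of an odd function
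satisfies $HL+L^*H=0$ for some nonsingular Hermitian
$H=\diag\{\hat H,I_p\}$. A change of state coordinates brings it to the form
\begin{equation}\label{oddform}
\left(\begin{array}{cc|c}
T_1&\tilde A&B_1\\ \tilde A^*&T_2&B_2\\ \hline B_1^*&-B_2^*&T_3
\end{array}\right),\qquad T_j=-T_j^* .
\end{equation}
In contrast to Theorem \ref{main}, this can be done at no cost. The argument
adapts the classical one for making a realization both passive and
reciprocal, see \cite{Wi}.

\begin{proposition}\label{odd}
A proper odd rational function $\Psi$ has a minimal realization of the form
\eqref{oddform} whose norm is $\rho(\Psi)$.
\end{proposition}

\begin{proof}
By Lemma \ref{BRL} there is a minimal realization with $\|L\|=\rho(\Psi)$.
Write $H=JS^2$, where $S=|H|^{1/2}$ and $J$ is a Hermitian involution
commuting with $S$. Both are block diagonal, with last block $I_p$. The matrix
$S^2LS^{-2}=-JL^*J$ has the same norm as $L$. The three lines theorem,
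applied to $S^{2z}LS^{-2z}$ on $0\leq\re z\leq1$, shows that the realization
$L'=SLS^{-1}$ satisfies $\|L'\|\leq\|L\|$. Moreover $JL'+(L')^*J=0$. After a
unitary change of state coordinates $J=\diag\{-I,I,I_p\}$, and this equation
becomes \eqref{oddform}.
\end{proof}

\section{Static output feedback}\label{S7}

The examples above have poles, or are singular, at points of the imaginary
axis. In \cite{AL} imaginary poles of $\GPE$ functions are removed by static
output feedback with a negative semidefinite gain. A small gain of this kind
shows that our lower bounds persist in the regular case.

\begin{proposition}\label{feedback}
The suprema $\gamma(n,p,k)$ and $\gamma^+(n,p,k)$ are unchanged if $\Psi$ is
required to be analytic and positive definite on $i\R\cup\{\infty\}$.
\end{proposition}

\begin{proof}
Let $\Psi\in\GPE$ be of degree $2n$, and let $L$ be a minimal realization
with $\|L\|=\rho(\Psi)$. For $\eta>0$ close the loop with the gain $-\eta I_p$
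and add a constant:
\[
\Psi_\eta=(I+\eta\Psi)^{-1}\Psi+\eta I .
\]
On the imaginary axis $\eta I\leq\Psi_\eta\leq(\eta+\eta^{-1})I$, so
$\Psi_\eta$ is of the required type. With $Q=(I+\eta D)^{-1}$ it is realized
by
\[
L_\eta=\begin{pmatrix}A-\eta BQC&BQ\\ QC&QD+\eta I\end{pmatrix}.
\]
Static output feedback preserves minimality, so $\deg\Psi_\eta=2n$. As
$\eta\to0$ we have $L_\eta\to L$, whence
$\limsup\rho(\Psi_\eta)\leq\rho(\Psi)$.

On the other hand, a bound on the norm of \eqref{form} bounds
$\hat A,\hat B,\hat C$ and $\hat D$. Hence a bounded sequence of such
realizations of $\Psi_\eta$, of fixed size and with $\eta\to0$, has a
subsequence converging to a realization \eqref{form} of $\Psi$. Condition
\eqref{right} passes to the limit. Thus
$\liminf\rho_k(\Psi_\eta)\geq\rho_k(\Psi)$, and likewise for $\rho_k^+$.
\end{proof}

\end{document}
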